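# Scattering and the Cascades Hidden in Stochastic Self-Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous processes with stationary increments which are exactly stochastically self-similar below an integral scale, and which decorrelate in a weak sense at some distance. No cascade construction is assumed. If oscillations have moments of small positive and negative orders, we prove that the process determines a log-correlated field $\omega$. For small $q>0$, the normalized $q$-th powers of its wavelet moduli converge to the multiplicative chaos $e^{q\omega}$, which does not depend on the wavelet. At each order where a limit measure exists, the Frisch–Parisi formula holds almost surely. If increments are independent beyond the integral scale, this covers every order, interior to the range of finite moments, whose predicted dimension exceeds $\ln 2$. Under a finite range of dependence, existence of the limit at a positive order is equivalent to a uniform decay of second order scattering coefficients. A log-normal example, whose range is twelve times its integral scale, shows that the formula can fail near the edge of the spectrum.

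## 1 Introduction

Turbulent velocities, rainfall and asset prices have fluctuations whose distribution changes with the scale of observation. Mandelbrot, Fisher and Calvet [16] described this by a symmetry: zooming on the process multiplies it, in distribution, by an independent random factor. The standard stationary examples of this stochastic self-similarity are the log-infinitely divisible cascades of Bacry and Muzy [3].

Three properties of cascades are constantly used to analyze data. Their spectrum of singularities is the Legendre transform of their scaling exponents, as predicted by Parisi and Frisch [17, 4]. The logarithms of their wavelet coefficients have a logarithmic covariance [2]. Their normalized second order scattering coefficients converge to a constant, as shown by Bruna, Mallat, Bacry and Muzy [5], who also observed a decay beyond the integral scale. All three properties are derived from the construction of the cascade, which data do not give access to.

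Much less is known to follow from the symmetry itself. Moments give an upper bound on the spectrum [10] and bounds on its support [9], and the random factor must be log-infinitely divisible [8]. Allez, Rhodes and Vargas [1] asked whether multiplicative chaos is the only stochastically scale invariant object. The question is answered in [1, 18], under regularity assumptions, for the star equation. That equation postulates that a measure is the product of a random field with an independent rescaled copy of itself. Stochastic self-similarity contains no such decomposition.

This paper constructs the cascade from the symmetry and a weak decorrelation hypothesis. Following [5], we look at the first scattering layer $|X\star\psi_j|^q$, divided by its mean, at scales much coarser than $2^j$. We prove that it converges to a random measure $M_q$ when the intermittency at order $q$ is small enough. This is a form of Kolmogorov's refined similarity hypothesis [13]: all local statistics of the same degree have the same coarse-grained limit. The three properties above then follow, under the moment conditions and on the ranges of orders stated below.

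The mechanism is that self-similarity turns a refinement of the wavelet scale into an average over neighboring blocks, while decorrelation forces this average to cancel fluctuations. We also use three classical ideas: moment recursions as in Kahane and Peyrière [12], averaging over scales as in Furstenberg [7], and self-similarity of Palm distributions as in Zähle [20].

Section 2 gives the hypotheses. Section 3 proves the convergence to $M_q$ and relates it to scattering coefficients. Section 4 identifies $M_q$ with a multiplicative chaos, computes the spectrum of singularities, and shows by a counterexample that some restriction on $q$ is necessary. Section 5 gives consequences for random measures and for estimation.

**Notations:** We write $\overset{d}{=}$ for equality in distribution and $|I|$ for the length of an interval. The $\sigma$-field generated by the increments of $X$ on $I$ is $\mathcal F(I)$, and $O(I)=\max_I X-\min_I X$. For a function $x$ we set $x_{t,\epsilon}(u)=x(t+\epsilon u)-x(t)$, $0\le u\le1$. Dyadic dilations are $g_j(t)=2^{-j}g(2^{-j}t)$. Constants $C$ may change from line to line.

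## 2 Self-Similarity and Scattering

Section 2.1 defines the class of processes. Sections 2.2 and 2.3 express wavelet moments and scattering coefficients through random measures.

### 2.1 Self-Similar Processes with Decorrelation

Throughout the paper, $X$ is a real continuous process with stationary increments and $X(0)=0$, which is not identically zero. Its integral scale is normalized to $1$:

$$\forall\,0<s\le1,\qquad \{X(st)\}_{0\le t\le1}\overset{d}{=}A_s\,\{X(t)\}_{0\le t\le1}, \tag{1}$$

where $A_s>0$ is independent of $X$. We also suppose throughout that there exist $R\ge0$ and $0\le\rho<1$ such that

$$|\mathrm{Cov}(\xi,\xi')|\le\rho\,\sqrt{\mathrm{Var}(\xi)\mathrm{Var}(\xi')} \tag{2}$$

for all square integrable $\xi$ and $\xi'$, measurable for $\mathcal F([0,1])$ and $\mathcal F([R+1,R+2])$ respectively.

We say that $X$ has *range* $R$ if $\mathcal F((-\infty,0])$ and $\mathcal F([R,\infty))$ are independent, which implies (2). The multifractal random measures and walks of [3] have range $1$.

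**Lemma 2.1** *(i) There exists $0\le\rho_1<1$, depending only on $R$ and $\rho$, with the following property. If $\xi_0$ is square integrable and $\mathcal F([0,3/5])$-measurable, and $\xi_i$ is its translate by $2i/5$, then $\mathrm{Cov}(\xi_0,\xi_1)\le\rho_1\mathrm{Var}(\xi_0)$. For range $1$ one can take $\rho_1=\cos(\pi/5)$.*

*(ii) Let $\mathcal E(I)\in\mathcal F(I)$ be events which increase with $I$. If they have the same probability for all intervals of lengths $2^j$, $j\le0$, then this probability is $0$ or $1$.*

*Proof:* For $m=\lceil5(R+1)/2\rceil$, condition (2) applies to $\xi_0$ and $\xi_m$. Hence

$$2(1-\rho)\mathrm{Var}(\xi_0)\le\|\xi_0-\xi_m\|_2^2\le m^2\|\xi_0-\xi_1\|_2^2,$$

which gives $\rho_1=1-(1-\rho)/m^2$. For range $1$, the autocorrelations $r_k$ of the sequence $\xi_i$ vanish for $k\ge4$. Fejér's inequality [6] states that if $1+2\sum_{k=1}^n r_k\cos k\theta\ge0$ for all $\theta$, then $|r_1|\le\cos(\pi/(n+2))$. We apply it with $n=3$.

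In (ii), two overlapping unit intervals contain a common interval of length $2^j$, so their events agree almost surely. It follows that $\mathcal E([0,1])=\mathcal E([R+1,R+2])$ almost surely. By (2) this event is trivial. $\square$

Part (ii) shows that $O(I)>0$ almost surely. Let $Q$ be the interior of the set of $q\in\mathbb R$ such that $\mathbf E(O([0,s])^q)<\infty$ for all $0<s\le1$. We assume that $Q$ contains a positive number. For $q\in Q$, (1) shows that $\mathbf E(A_s^q)$ is monotone and multiplicative in $s$, so

$$\mathbf E(A_s^q)=s^{\zeta(q)}.$$

The function $\zeta$ is concave and analytic on $Q$. We write

$$d(q)=1+q\zeta'(q)-\zeta(q)=\inf_{p\in Q}\big(1+p\,\zeta'(q)-\zeta(p)\big).$$

This is the dimension predicted by Parisi and Frisch for the singularities of exponent $\zeta'(q)$.

### 2.2 Homogeneous Observables

A *$q$-observable* is a real Borel function $F$ on $C([0,1])$ such that $F(cx)=c^qF(x)$ for all $c>0$. An observable given by a limit or an integral is set to zero where that expression is infinite or undefined. Examples are $|x(1)|^q$ and $\mathrm{osc}(x)^q$, where $\mathrm{osc}(x)=\max x-\min x$. We write $\mathbf E(F)$ for $\mathbf E(F(X_{0,1}))$.

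For $q\in Q$, an integrable $q$-observable defines stationary random signed measures

$$\mu^F_\epsilon(dt)=\epsilon^{-\zeta(q)}F(X_{t,\epsilon})\,dt,\qquad0<\epsilon\le1 .$$

Their mean density is $\mathbf E(F)$, and

$$\mathbf E(|\mu^F_\epsilon(I)|)\le|I|\,\mathbf E(|F|). \tag{3}$$

Let $W_s=s^{-\zeta(q)}A_s^q$, which has mean $1$. A change of variables in (1) gives

$$\big(X(s\,\cdot),\ \mu^F_{s\epsilon}(s\,\cdot)\big)\overset{d}{=}\big(A_sX,\ sW_s\,\mu^F_\epsilon\big)\quad\text{on }[0,1-\epsilon]. \tag{4}$$

Put $\ell=2/5$ and $W=W_{1/2}$. For $j\le-3$, define the block averages

$$b^j_i=\ell^{-1}\mu^F_{2^j}([i\ell,(i+1)\ell]).$$

Lemma 2.1(i) applies to functions of $b^j_0$. Relation (4) with $s=1/2$ becomes

$$b^{j-1}_0\overset{d}{=}W\,\frac{b^j_0+b^j_1}{2}, \tag{5}$$

where $W$ is independent of $(b^j_0,b^j_1)$.

### 2.3 Normalized Scattering Coefficients

Let $\psi$ be a complex wavelet of bounded variation and zero integral, supported in $[-1,0]$, with

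$$\sum_{j\in\mathbb Z}\big(|\hat\psi(2^j\xi)|^2+|\hat\psi(-2^j\xi)|^2\big)=2\qquad(\xi\ne0).$$

Whenever $\psi$ is used, we suppose that $X\star\psi$ is not identically zero. For positive $q\in Q$ and $j_1\le0$, set

$$\widetilde S_qX(j_1,j_2)=\frac{\mathbf E\big(\big|\,|X\star\psi_{j_1}|^q\star\psi_{j_2}\big|\big)}{\mathbf E(|X\star\psi_{j_1}|^q)} .$$

For $q=1$ these are the normalized second order scattering coefficients of [15, 5]. Let $F_\psi$ be the $q$-observable $|\int_0^1x(u)\psi(-u)du|^q$, divided by its mean. Then

$$\widetilde S_qX(j_1,j_2)=\mathbf E\big(|\mu^{F_\psi}_{2^{j_1}}\star\psi_{j_2}|\big)\le\|\psi\|_1 .$$

**Lemma 2.2** *Let $g$ be real, compactly supported, of bounded variation and zero integral. Every stationary positive random measure $\mu$ of finite intensity satisfies*

$$\mathbf E(|\mu\star g_l|)\le C\sum_{j\in\mathbb Z}2^{-|j-l|}\,\mathbf E(|\mu\star\psi_j|),$$

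*where $C$ depends only on $g$ and $\psi$.*

*Proof:* Let $\tilde\psi(t)=\overline{\psi(-t)}$. Zero integrals and bounded variation give $\|\tilde\psi_j\star g_l\|_1\le C2^{-|j-l|}$. Comparing Fourier transforms shows that $g_l=\mathrm{Re}\sum_j\psi_j\star\tilde\psi_j\star g_l$, with convergence in $\mathbf L^1$. We convolve with $\mu$ and take expected moduli. $\square$

## 3 Convergence to a Cascade

Section 3.1 reduces the convergence of all observables to the uniform integrability of one of them. Section 3.2 proves this integrability under weak intermittency. Section 3.3 characterizes it with scattering coefficients.

### 3.1 Cascade Orders

We call $q\in Q$ a *cascade order* if there is a random measure $M_q$ such that, for every integrable $q$-observable $F$ and every bounded interval $I$,

$$\lim_{j\to-\infty}\mu^F_{2^j}(I)=\mathbf E(F)\,M_q(I)\quad\text{in }\mathbf L^1. \tag{6}$$

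No martingale is available to prove (6). The following lemma takes its place.

**Lemma 3.1** *Let $q\in Q$, and let $\mathcal H$ be a family of $q$-observables of zero mean, bounded in $\mathbf L^1$. Suppose that the block averages $b^j_0$, for $H\in\mathcal H$ and $j\le-3$, are uniformly integrable. Then for every bounded interval $I$,*

$$\lim_{j\to-\infty}\ \sup_{H\in\mathcal H}\mathbf E(|\mu^H_{2^j}(I)|)=0 .$$

*Proof:* By (5), $w_j(H)=\mathbf E(|b^j_0|)$ does not increase when $j$ decreases. Suppose that $\sup_Hw_j(H)$ does not tend to $0$. There are then $\delta>0$ and $H_n\in\mathcal H$ with $w_j(H_n)\ge4\delta$ for $-n-2\le j\le-3$.

Let $(B^n_0,B^n_1)$ be the pair $(b^j_0,b^j_1)$ associated with $H_n$, where $j$ is drawn uniformly and independently among these $n$ values. By (5), the laws of $B^n_0$ and $W(B^n_0+B^n_1)/2$ differ by at most $1/n$ in total variation. A subsequence converges in distribution to an integrable pair $(B_0,B_1)$ such that

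$$B_0\overset{d}{=}B_1\overset{d}{=}W\,(B_0+B_1)/2 .$$

Taking expected moduli gives equality in the triangle inequality, so $B_0B_1\ge0$ almost surely. Since $W>0$, we also get

$$\mathbf P(B_0=0)=\mathbf P(B_0+B_1=0)=\mathbf P(B_0=B_1=0).$$

Thus $B_0$ and $B_1$ almost surely have the same sign in $\{-1,0,1\}$. With $\chi_k(x)=\max(-1,\min(1,kx))$, we obtain along the subsequence

$$\lim_{k\to\infty}\lim_{n\to\infty}\mathbf E\big(|\chi_k(B^n_0)-\chi_k(B^n_1)|^2\big)=0. \tag{7}$$

On the other hand, each $b^j_0$ in the mixture has zero mean, so its positive and negative parts have expectations at least $2\delta$. Uniform integrability gives $c>0$, independent of $n$ and $j$, such that $\mathbf P(b^j_0>\delta)\ge c$ and $\mathbf P(b^j_0<-\delta)\ge c$. Hence $\mathrm{Var}(\chi_k(b^j_0))\ge c$ for $k\ge1/\delta$. By Lemma 2.1(i), the expectation in (7) is at least $2(1-\rho_1)c$. This is a contradiction.

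An interval $I$ of length $2^i\ell$, with $j+3\le i\le0$, satisfies $\mathbf E(|\mu^H_{2^j}(I)|)=|I|\,w_{j-i}(H)$ by (4). This proves the lemma for such intervals. The general case follows by taking finite unions and using (3). $\square$

**Theorem 3.2** *An order $q\in Q$ is a cascade order if and only if there is a $q$-observable $F\ge0$ of mean $1$ such that $\{\mu^F_{2^j}([0,1])\}_{j\le0}$ is uniformly integrable. In that case $M_q$ is stationary, has intensity $1$, almost surely charges every open interval, and satisfies*

$$\forall\,0<s\le1,\qquad\big(X(s\,\cdot),\,M_q(s\,\cdot)\big)\overset{d}{=}\big(A_sX,\ sW_sM_q\big)\quad\text{on }[0,1]. \tag{8}$$

*Proof:* Convergence in $\mathbf L^1$ implies uniform integrability, so we only prove the converse. For $k\le-1$, consider the $q$-observable of mean $1$

$$F_k(x)=2^{1-k\zeta(q)}\int_0^{1/2}F(x_{u,2^k})\,du .$$

The density of $\mu^{F_k}_{2^j}$ at $t$ is $2^{1-j}\mu^F_{2^{j+k}}([t,t+2^{j-1}])$. Therefore

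$$\mathbf E\big(|\mu^{F_k}_{2^j}(I)-\mu^F_{2^{j+k}}(I)|\big)\le2^j,\qquad\mu^{F_k}_{2^j}([0,\ell])\le\mu^F_{2^{j+k}}([0,1]).$$

The second bound allows us to apply Lemma 3.1 to the family $\{F-F_k\}_k$. The first then shows that $\mu^F_{2^j}(I)$ is a Cauchy sequence in $\mathbf L^1$.

The limits define a stationary random measure $M$ of intensity $1$, and $M(I)$ is $\mathcal F(I)$-measurable. Passing to the limit in (4) gives (8) when $s$ is a power of $2$. Lemma 2.1(ii), applied to the events $\{M(I)>0\}$, shows that $M$ charges every open interval.

We now treat an arbitrary observable. Choose a subsequence of $k\to-\infty$ along which $\mu^F_{2^k}([0,1-2^k])$ converges almost surely. Along it, define the $q$-observable

$$G(x)=\limsup_k\ 2^{-k\zeta(q)}\int_0^{1-2^k}F(x_{u,2^k})\,du .$$

Then $G(X_{0,1})=M([0,1])>0$. By (1), the same subsequence converges almost surely at $x=X_{t,2^j}$. The density of $\mu^G_{2^j}$ is thus $2^{-j}M([t,t+2^j])$. Hence $\mu^G_{2^j}(I)\to M(I)$ in $\mathbf L^1$, and the blocks $b_0^j$ of $G$ are bounded by $M([0,1])/\ell$.

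Given an integrable $q$-observable $H$, put $H_n=\max(-nG,\min(nG,H))$. Lemma 3.1, applied to the single observable $H_n-\mathbf E(H_n)G$, proves (6) for $H_n$. Since $G>0$ almost surely, $H_n\to H$ in $\mathbf L^1$. Inequality (3) then gives (6) for $H$.

Finally, applying (6) to $x\mapsto s^{-\zeta(q)}F(x_{0,s})$ shows that $\mu^F_{s2^j}\to M$ for every $0<s\le1$. The limit of (4) is then (8). $\square$

### 3.2 Weak Intermittency

The next theorem gives conditions which involve only the exponents $\zeta$ and the decorrelation of $X$.

**Theorem 3.3** *Let $a=\log_2\frac{2}{1+\rho_1}$, so that $0<a\le1$.*

*(i) If $q$ and $2q$ belong to $Q$ and $2\zeta(q)-\zeta(2q)<a$, then $q$ is a cascade order. This includes every $q\in Q$ close enough to $0$.*

*(ii) If $X$ has range $1$, then every $q\in Q$ with $d(q)>\ln2$ is a cascade order.*

*Proof:* Take $F=\mathrm{osc}^q/\mathbf E(\mathrm{osc}^q)$. Relation (5) and Lemma 2.1(i) give

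$$\mathbf E(|b^{j-1}_0|^2)\le2^{2\zeta(q)-\zeta(2q)}\big(1+2^{-a}\,\mathbf E(|b^j_0|^2)\big).$$

Under the hypothesis of (i), the blocks are bounded in $\mathbf L^2$, and Theorem 3.2 applies. This hypothesis holds near $0$ because $\zeta(q)\to0$ as $q\to0$. Part (ii) is proved in Appendix A. $\square$

### 3.3 From Scattering to Cascades

Two regimes of second order scattering are described in [5]: a plateau below the integral scale, and a decay above it. The following theorem shows that, under finite range, uniform decay characterizes cascade orders and forces the plateau.

**Theorem 3.4** *Let $q\in Q$ be positive.*

*(i) If $q$ is a cascade order, then for every $j_2\le0$,*

$$\lim_{j_1\to-\infty}\widetilde S_qX(j_1,j_2)=\widetilde K_q:=\mathbf E(|M_q\star\psi|).$$

*Moreover $\widetilde K_q>0$ if and only if $\zeta$ is not linear.*

*(ii) If $X$ has a finite range, then $q$ is a cascade order if and only if*

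$$\lim_{j_2\to+\infty}\ \sup_{j_1\le0}\ \widetilde S_qX(j_1,j_2)=0. \tag{9}$$

*Proof:* By (3), the convergence (6) extends to integrable test functions. The limit in (i) is thus $\mathbf E(|M_q\star\psi_{j_2}|)$, which does not depend on $j_2\le0$ by (8).

Suppose that $\widetilde K_q=0$, and let $g$ be the Haar wavelet. Lemma 2.2 gives $\mathbf E(|M_q\star g_l|)\le C2^l$ for $l\le0$. The left side does not depend on $l$, so it vanishes. Hence

$$M_q([0,1])=2M_q([0,1/2])\overset{d}{=}W\,M_q([0,1]).$$

This forces $\mathbf E(\sqrt W)=1$, so $W=1$ and $\zeta$ is linear.

Conversely, if $\zeta$ is linear then $W=1$. The mean density of $M_q$ on a dyadic subinterval of $[0,1]$ then has the same law as on each half. Strict concavity of the square root shows that the two halves have equal mass. So $M_q$ is uniform on $[0,1]$, and $\widetilde K_q=0$.

For (ii), write $\mu_{j_1}=\mu^{F_\psi}_{2^{j_1}}$ and assume (9). Let $N=2^l\ge R+1$, and set $Z_i=\mu_{j_1}([i,i+1])$ and $\bar Z=N^{-1}\sum_{i=0}^{N-1}Z_i$. The translate $\bar Z'$ of $\bar Z$ by $2N$ is an independent copy of $\bar Z$. By stationarity and Jensen's inequality,

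$$\mathbf E(Z_0\mathbf 1_{Z_0>2N})\le\mathbf E(\bar Z\,\mathbf 1_{\bar Z>2})\le2\,\mathbf E(|\bar Z-1|)\le2\,\mathbf E(|\bar Z-\bar Z'|).$$

Apply Lemma 2.2 with $g=\mathbf 1_{[-1,0]}-\mathbf 1_{[-3,-2]}$. By (9), the right side tends to $0$ as $l\to\infty$, uniformly in $j_1$. This is the uniform integrability required by Theorem 3.2.

Conversely, let $q$ be a cascade order. Replacing $\psi_{j_2}$ by its averages over unit intervals changes it by at most $C2^{-j_2}$ in $\mathbf L^1$. Hence

$$\widetilde S_qX(j_1,j_2)\le\mathbf E(|M_q\star\psi_{j_2}|)+\|\psi\|_1\,\mathbf E\big(|(\mu_{j_1}-M_q)([0,1])|\big)+C2^{-j_2}.$$

The middle term is small except for finitely many $j_1$. For each fixed stationary measure $\mu$ of finite intensity, the mean ergodic theorem gives $\mathbf E(|\mu\star\psi_{j_2}|)\to0$. Applying this to $M_q$ and to the finitely many remaining $\mu_{j_1}$ proves (9). $\square$

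## 4 Multiplicative Structure and Singularities

Section 4.1 shows that, for small $|q|$, the measures $M_q$ are exponentials of a single field. Section 4.2 uses them to compute the spectrum of singularities. Section 4.3 shows that this computation cannot extend to all orders.

### 4.1 The Magnitude Field

Suppose that $0\in Q$, and put $\lambda^2=-\zeta''(0)$. Then $\ln A_s$ has mean $\zeta'(0)\ln s$ and variance $\lambda^2\ln(1/s)$. Let $N$ be an almost surely positive $1$-observable with $\mathbf E(\ln^2N)<\infty$, for example $N=\mathrm{osc}$. Its centered magnitude is

$$\omega^N_j(t)=\ln N(X_{t,2^j})-\mathbf E\big(\ln N(X_{t,2^j})\big).$$

**Theorem 4.1** *Suppose that $0\in Q$.*

*(i) For every bounded interval $I$, $\int_I\omega^N_j$ converges almost surely and in $\mathbf L^2$, as $j\to-\infty$, to a limit $\omega(I)$ which does not depend on $N$. There is a constant $c$ such that for all intervals $I,I'\subset[0,1]$,*

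$$\mathbf E\big(\omega(I)\,\omega(I')\big)=\int_I\int_{I'}\Big(\lambda^2\ln\frac1{|t-t'|}+c\Big)dt\,dt'. \tag{10}$$

*(ii) Let $\bar\omega_s(t)=\omega([t,t+s])/s$. If $q$ is a cascade order and $\mathbf E(e^{q\bar\omega_1(0)})<\infty$, then*

$$M_q(I)=\lim_{j\to-\infty}\int_I\frac{e^{q\bar\omega_{2^j}(t)}}{\mathbf E\big(e^{q\bar\omega_{2^j}(t)}\big)}\,dt\quad\text{in }\mathbf L^1. \tag{11}$$

*(iii) The exponential moment in (ii) is finite if $q\in Q$ and $q\zeta'(0)-\zeta(q)<\log_2(1/\rho_1)$. In particular, (11) holds for all small $|q|$. For range $1$, this threshold exceeds $0.3$.*

*Proof:* For two such observables $N$ and $N'$, the difference $\omega^N_j-\omega^{N'}_j$ is the density of $\mu^H_{2^j}$. Here $H=\ln(N/N')-\mathbf E(\ln(N/N'))$ is a $0$-observable of zero mean. For $q=0$ we have $W=1$, so (5) and Lemma 2.1(i) give $\|b^j_0\|_2\le C2^{aj/2}$.

A bounded interval $I$ is the union of boundedly many intervals of each length $2^i\ell$, $j+3\le i\le0$, and of a remainder of length at most $2^{j+3}$. By (4),

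$$\|\mu^H_{2^j}(I)\|_2\le C\sum_{i\le0}2^i\,2^{a(j-i)/2}+C2^j\le C2^{aj/2}.$$

The choice $N'(x)=N(x_{0,1/2})$ gives $\omega^{N'}_j=\omega^N_{j-1}$, so the integrals converge geometrically. The general choice shows that the limit does not depend on $N$.

Define

$$\Lambda(x)=\limsup_{j\to-\infty}\ \frac1{1-2^j}\int_0^{1-2^j}\Big(\ln\mathrm{osc}(x_{u,2^j})-\mathbf E\big(\ln O([0,2^j])\big)\Big)du .$$

It satisfies $\Lambda(cx)=\Lambda(x)+\ln c$. The convergence just proved, for $N(x)=\mathrm{osc}(x_{0,s})$, gives

$$\Lambda(X_{t,s})=\bar\omega_s(t)+\zeta'(0)\ln s\quad\text{almost surely}. \tag{12}$$

By (1), $\bar\omega_s(0)$ therefore has the law of $\bar\omega_1(0)+\ln A_s-\mathbf E(\ln A_s)$, with independent terms. So

$$\mathrm{Var}(\omega([0,s]))=s^2\big(\lambda^2\ln(1/s)+\mathrm{Var}(\bar\omega_1(0))\big).$$

This is (10) for $I=I'$, and the general case follows by additivity and polarization. Part (ii) is (6) for the $q$-observable $e^{q\Lambda}$, rewritten with (12).

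For (iii), let $\beta^j_i$ be the average of $\omega^{\mathrm{osc}}_j$ on $[i\ell,(i+1)\ell]$. Put $\xi_i=e^{q\beta^j_i/2}$ and $\Psi_j=\mathbf E(\xi_0^2)$, which is finite by Jensen's inequality. With $\theta=q\zeta'(0)-\zeta(q)$, self-similarity and Lemma 2.1(i) give, for $j\le-3$,

$$\Psi_{j-1}=2^\theta\,\mathbf E(\xi_0\xi_1)\le2^\theta\big(\rho_1\Psi_j+\mathbf E(\xi_0)^2\big).$$

For any $K>0$ we have $\mathbf E(\xi_0)^2\le2K^2+2\Psi_j\,\mathbf P(\xi_0>K)$. The variables $\beta^j_0$ are bounded in $\mathbf L^2$, so this probability is small for large $K$, uniformly in $j$. Since $2^\theta\rho_1<1$, the sequence $\Psi_j$ is bounded. Fatou's lemma gives $\mathbf E(e^{q\bar\omega_\ell(0)})<\infty$. The identity in law above transfers this to $\bar\omega_1(0)$. $\square$

The field $\omega$ is not asserted to be Gaussian or infinitely divisible.

### 4.2 Spectrum of Singularities

The singularity exponent of $X$ at $t$ is

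$$h(t)=\liminf_{r\to0}\frac{\ln O([t-r,t+r])}{\ln r}.$$

It is the pointwise Hölder exponent when it is smaller than $1$. When $X$ is nondecreasing, it is the lower local dimension of $dX$.

**Theorem 4.2** *Let $q$ be a cascade order. Almost surely, for every nonempty open interval $I$,*

$$\dim_H\{t\in I:\ h(t)=\zeta'(q)\}=d(q). \tag{13}$$

*In particular, (13) holds for each $q\in Q$ close enough to $0$. If $X$ has range $1$, it holds for each $q\in Q$ with $d(q)>\ln2$.*

*Proof:* Write $h=\zeta'(q)$ and $M=M_q$. The upper bound is the usual covering argument. If $h(t)=h$ and $\eta>0$, then $t$ belongs to infinitely many dyadic intervals $J$ whose concentric triple $3J$ satisfies $O(3J)^q\ge|J|^{qh+|q|\eta}$. By Markov's inequality, the expected number of such intervals of length $r$ in $[0,1]$ is at most $Cr^{-d(q)-|q|\eta}$. The dimension is thus at most $d(q)$.

For the lower bound we use the Palm probability $\mathbf P^0$, defined by

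$$\mathbf E^0\big(g(X,M)\big)=\frac1{|J|}\,\mathbf E\int_Jg\big(X(t+\cdot)-X(t),\,M(t+\cdot)\big)\,M(dt).$$

By stationarity, it does not depend on the interval $J$. Suppose that $g$ is bounded and depends only on restrictions to $[-1/4,1/4]$. Taking $J=[s/4,3s/4]$ and applying (8) gives

$$\mathbf E^0\big(g(X(s\,\cdot),M(s\,\cdot))\big)=\mathbf E\otimes\mathbf E^0\big(W_s\,g(A_sX,\,sW_sM)\big), \tag{14}$$

where $\mathbf E$ acts on $A_s$.

For small $|b|$ we have $\mathbf E(W_sA_s^b)=s^{\zeta(q+b)-\zeta(q)}$. Markov's inequality then shows that $\ln A_s/\ln s\to h$ in probability, under the law weighted by $W_s$. Let $B_n=[-2^{-n},2^{-n}]$. It follows from (14) that

$$\frac{\ln O(B_n)}{\ln2^{-n}}\to h,\qquad\frac{\ln M(B_n)}{\ln2^{-n}}\to1-\zeta(q)+qh=d(q) \tag{15}$$

in $\mathbf P^0$-probability.

The nonnegative variables $\ln(O(B_n)/O(B_{n+1}))$ and $\ln(M(B_n)/M(B_{n+1}))$, $n\ge2$, do not change when $X$ and $M$ are multiplied by positive constants. By (14) with $s=1/2$, they form stationary sequences under $\mathbf P^0$. Birkhoff's theorem shows that their averages converge almost surely in $[0,\infty]$. The limits (15) therefore hold $\mathbf P^0$-almost surely.

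Thus, almost surely, $M$-almost every $t$ satisfies $h(t)=h$, and $M$ has local dimension $d(q)$ at $t$. Since $M$ charges every open interval, the mass distribution principle gives the lower bound. $\square$

The exceptional null set may depend on $q$.

### 4.3 A Log-Normal Counterexample

Experience with cascades suggests that every $q\in Q$ with $d(q)>0$ is a cascade order. This is false, even under finite range.

**Theorem 4.3** *For every small enough $\lambda>0$, there is a continuous nondecreasing process $X$, with stationary increments and range $12$, which satisfies (1) with log-normal $A_s$ and*

$$\zeta(q)=\Big(1+\frac{\lambda^2}2\Big)q-\frac{\lambda^2}2q^2,\qquad(0,\sqrt2/\lambda]\subset Q,$$

*and which has the following property. For all $q<\sqrt2/\lambda$ close enough to $\sqrt2/\lambda$, we have $d(q)>0$, but almost surely no point has exponent $\zeta'(q)$.*

The proof is in Appendix B. By Theorem 4.2, these orders are not cascade orders. The process has the same factors $A_s$ as the log-normal measure of [3], but its noise is duplicated between distant intervals at all scales. Rare singularities then occur in clusters, which contribute to moments and are absent from typical realizations.

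We do not claim that $\ln2$ is optimal. We do not know whether a counterexample exists with range $1$.

## 5 Applications

### 5.1 Random Measures and Energy Dissipation

For measures, the order $q=1$ requires no restriction on intermittency.

**Corollary 5.1** *Suppose that $X$ is nondecreasing and that $1\in Q$. Then $1$ is a cascade order, $M_1=dX/\mathbf E(X(1))$, and the plateau of Theorem 3.4(i) holds at $q=1$. If moreover $0\in Q$, $X$ has range $1$ and $\zeta'(0)\le1.3$, then $M_1$ is the multiplicative chaos (11) of the field $\omega$.*

*Proof:* Stationarity gives $\zeta(1)=1$. For $F(x)=|x(1)|$, the density of $\mu^F_\epsilon$ is $(X(t+\epsilon)-X(t))/\epsilon$. Hence $\mu^F_\epsilon([0,1])\le X(2)$ and $\mu^F_\epsilon\to dX$. We apply Theorems 3.2, 3.4 and 4.1. $\square$

The plateau was obtained in [5] for log-infinitely divisible measures with $\zeta(2)>1$. It was also reported there to be absent from turbulent dissipation data. By Corollary 5.1, its absence in the fine scale limit would exclude every intermittent measure satisfying (1) and (2) with a moment of order greater than $1$.

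For log-normal factors, the condition $\zeta'(0)\le1.3$ reads $\lambda^2\le0.6$. This includes the value $\lambda^2\approx0.2$ quoted for turbulence in [5].

### 5.2 Estimation from One Realization

Let $q>0$ be a cascade order and let $I$ be any bounded open interval. Since $M_q(I)>0$, (6) gives

$$\log_2\frac{\int_I|X\star\psi_j(t)|^q\,dt}{\int_I|X\star\psi_{j-1}(t)|^q\,dt}\ \longrightarrow\ \zeta(q)\quad\text{in probability as }j\to-\infty .$$

Ratio estimators of this type are studied for specific cascades in [14]. All small positive orders are cascade orders, and $\zeta$ is analytic. One realization on an arbitrarily short interval therefore determines $\zeta$ on all of $Q$. We make no claim about the stability of this continuation.

## A Proof of Theorem 3.3(ii)

Let $\mu_\epsilon=\mu^F_\epsilon$ with $F=\mathrm{osc}^q/\mathbf E(\mathrm{osc}^q)$, and put $\beta=p+\zeta(pq)-p\zeta(q)$. As functions of $p$, both $\beta$ and $2^{p-1}$ equal $1$ at $p=1$, with derivatives $d(q)$ and $\ln2$. We can thus fix $p\in(1,2]$ such that $pq\in Q$ and $\beta>2^{p-1}$.

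The function $\Phi_\epsilon(u)=\mathbf E(\mu_\epsilon([0,u])^p)$ is finite and continuous. It is convex, by stationarity and the inequality

$$(x+y+z)^p+y^p\ge(x+y)^p+(y+z)^p\qquad(x,y,z\ge0).$$

We first bound its slope at large $u$.

Let $u+\epsilon\le1$ and $L>1$. Put $m(t)=\mu_\epsilon([t,t+u])$ for $-u\le t\le L$, and $m(t)=0$ elsewhere. Then $u\,\mu_\epsilon([0,L])\le\int m$. Since $X$ has range $1$, $m(t)$ and $m(t')$ are independent when $t'>t+2$. Hence

$$\Xi=\iint_{t'>t+2}m(t)m(t')\,dt\,dt'\quad\text{satisfies}\quad\mathbf E(\Xi)\le u^2(L+1)^2 .$$

For each realization, choose $x$ such that $\int_{-\infty}^xm=\int_{x+2}^\infty m$. This common value is at most $\sqrt\Xi$. Hölder's inequality on $[x,x+2]$ gives

$$\int m\le\Big(2^{p-1}\int m^p\Big)^{1/p}+2\sqrt\Xi .$$

Taking $\mathbf L^p$ norms and using $p\le2$, we get

$$u\,\Phi_\epsilon(L)^{1/p}\le\big(2^{p-1}(L+1)\Phi_\epsilon(u)\big)^{1/p}+2u(L+1).$$

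For each $\eta>0$ there are therefore $L$ and $C$, independent of $u$ and $\epsilon$, such that

$$\frac{\Phi_\epsilon(L)}{L-1}\le(1+\eta)\,2^{p-1}u^{-p}\,\Phi_\epsilon(u)+C. \tag{16}$$

Fix $\eta>0$ and $r\in(1/2,1)$ with $\beta>(1+\eta)2^{p-1}r^{-p}$. For $\epsilon\le1-r$, relation (4) gives $\Phi_{s\epsilon}(sr)=s^\beta\Phi_\epsilon(r)$. Convexity and (16) yield

$$\Phi_{s\epsilon}(r)\le\Phi_{s\epsilon}(sr)+(1-s)\frac{\Phi_{s\epsilon}(L)}{L-1}\le\gamma(s)\,\Phi_\epsilon(r)+C,$$

where

$$\gamma(s)=s^\beta\big(1+(1-s)(1+\eta)2^{p-1}(sr)^{-p}\big).$$

We have $\gamma(1)=1$ and $\gamma'(1)>0$. So $\gamma(s)<1$ for $s=2^{-1/n}$ with $n$ large. Iterating from a dyadic $\epsilon\le1-r$ shows that $\Phi_{2^j}(r)$ is bounded as $j\to-\infty$. Thus $\mu_{2^j}([0,1])$ is bounded in $\mathbf L^p$, and Theorem 3.2 applies. $\square$

## B Proof of Theorem 4.3

### B.1 Construction

**Cells.** An array $(U_v)$ in $(0,1)$, indexed by finite binary words, splits a root interval $J_\emptyset$ into cells. The cell $J_v$ has a left part $J_{v0}$ of length $U_v|J_v|$ and a right part $J_{v1}$. Fix $0<\delta<10^{-3}$. Call $v$ *special* if

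$$U_v\in(\tfrac12,\tfrac12+\delta)\quad\text{and}\quad U_{v0},U_{v1}\in(\tfrac12-\delta,\tfrac12).$$

The children of a special word are not special. Its cells $J_{v00}$ and $J_{v11}$ have lengths between $0.249|J_v|$ and $0.251|J_v|$, and the ratio of these lengths lies in $[e^{-5\delta},e^{5\delta}]$.

Start from independent uniform variables and visit the generations in increasing order. At each special $v$, overwrite $U_{v11w}$ by $U_{v00w}$ for all words $w$. Each entry changes finitely many times. In the final array, the subtrees at $v00$ and $v11$ are equal whenever $v$ is special.

We call the exchange $v00w\leftrightarrow v11w$ at a special $v$ a *flip*. Words related by a sequence of flips, possibly empty, are *twins*. Each class of twins contains exactly one word which was never overwritten. Almost surely, $u$ and $u'$ are thus twins if and only if $U_u=U_{u'}$.

Two siblings carry distinct original variables of their generation, whose positions are determined by earlier generations. Along any fixed word, the final entries of the prefixes and of their siblings are therefore independent and uniform.

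**Roots.** Take a unit Poisson process on $\mathbb R\times(0,\infty)$. For each of its points $(x,\tau)$, cut the line at $x$ at time $\tau$. Let $\mathcal P_L$ be the partition obtained by freezing each piece as soon as its length is at most $L$.

This partition is locally finite and stationary, and $s\mathcal P_L\overset{d}{=}\mathcal P_{sL}$. A cut belongs to it exactly when the piece being cut is longer than $L$, which depends only on Poisson points within horizontal distance $L$. For $L'>L$, one obtains $\mathcal P_L$ from $\mathcal P_{L'}$ by repeated independent uniform splitting of the pieces longer than $L$.

We make each piece of $\mathcal P_L$ the root of an independent array, and denote the resulting geometry by $\mathcal G$.

**Noise.** As in [3], give the set of intervals $[x,x+r]$ the measure $\nu_L$ equal to $r^{-2}dx\,dr$ for $r<L$, plus $L^{-1}dx$ on $r=L$. For $|I|,r\le L$, direct integration shows the following.

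- The intervals containing $I$ have measure $\ln(L/|I|)$.
- Those of length at least $r$ containing a given point have measure $\ln(L/r)+1$.
- Those of length at least $r$ with an endpoint in $I$ have measure at most $2|I|/r$.

An interval $K$ inside a root has a smallest containing cell $J_u$. Its twins are its images under the increasing affine maps $J_u\to J_{u'}$, where $u'$ is a twin of $u$. Any other interval is its own only twin. These maps preserve $\nu_L$, and distinct twins are disjoint.

Given $\mathcal G$, take a Gaussian white noise on the space of intervals modulo twins. Let $\Gamma(I)$ be the noise of the intervals containing $I$. Its variance is $\ln(L/|I|)$. The noises of the intervals containing $t$ and $t'$ have covariance

$$C_L(t,t')=\nu_L\{K\ni t:\ \text{some twin of }K\text{ contains }t'\}.$$

Let $M$ be, conditionally on $\mathcal G$, the Gaussian multiplicative chaos with kernel $\lambda^2C_L$. We only need the $\mathbf L^2$ case of this construction [11]. If $e^{\lambda^2C_L}$ is locally integrable, the normalized exponentials of the truncated noise form a martingale which converges in $\mathbf L^2$ on bounded intervals. Its Wiener chaos expansion shows that the law of the limit on an interval depends only on the kernel there. Local integrability is checked next.

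### B.2 Moments

Let $J$ be a cell, or any interval of length $L$. If $K$ meets the interior of $J$ and $|K|\le|J|$, we claim that its twins cover a subset of $J$ of length at most

$$|J|\,(|K|/|J|)^{1/3}. \tag{17}$$

Suppose first that $J$ is a cell. If $K\not\subset J$, no other twin meets $J$. If $K\subset J$ and $k$ flips are available inside $J$, the total length is at most $2.01^k|K|$, whereas $|K|\le0.251^k|J|$. This gives (17), since $2.01<0.251^{-2/3}$. For $|J|=L$, we apply this bound to the root containing $K$, if there is one.

Put $C^J=C_L-\ln(L/|J|)$, which is nonnegative on $J^2$. Fix $t$ interior to $J$ and $y\ge0$. The intervals longer than $|J|e^{-y}$ contribute at most $y+1$ to $C^J(t,t')$. By (17), the contribution of the shorter ones has an integral over $t'\in J$ of at most $3|J|e^{-y/3}$. Markov's inequality gives

$$|\{t'\in J:\ C^J(t,t')>y+2\}|\le3|J|e^{-y/3}.$$

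Hence $|J|^{-1}\int_Je^{C^J(t,t')/4}dt'$ is bounded by an absolute constant. This proves local integrability for $\lambda^2\le1/4$.

Factoring out the common noise, write

$$M(J)=|J|\,e^{\lambda\Gamma(J)}\,(|J|/L)^{\lambda^2/2}\,Z_J. \tag{18}$$

Let $p=\lfloor1/(4\lambda^2)\rfloor$. Fatou's lemma, followed by Hölder's inequality in one variable at a time, gives

$$\mathbf E(Z_J^p\mid\mathcal G)\le|J|^{-p}\int_{J^p}\exp\Big(\lambda^2\sum_{i<k}C^J(t_i,t_k)\Big)dt_1\cdots dt_p\le C^p. \tag{19}$$

We now set $L=3$ and $X(t)=\int_0^tdM$. By (19), $(0,p)\subset Q$, and $p>\sqrt2/\lambda$ for small $\lambda$.

### B.3 Self-Similarity and Range

The measure $M$ is stationary. Its restrictions to $(-\infty,0]$ and $[4L,\infty)$ use disjoint parts of the noise. Their conditional laws depend on distinct arrays and on the Poisson points on opposite sides of $2L$. So $X$ has range $12$.

Consider the construction with parameter $L'\ge3$. On $[0,1]^2$ we have

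$$C_{L'}(t,t')=\ln\frac{L'}{|t-t'|}+D(t,t'),$$

where $D$ comes from pairs of distinct twins. It is a function of the *visible* data, namely the cells meeting $[0,1]$ and their entries $U_u$. We claim that the law of these data does not change if overwriting is omitted at all cells longer than $3$.

Omit it one generation at a time, starting from the roots. When a long cell $J_v$ is reached, no overwriting has affected its subtree. If $v$ is special, its children are not, so the subtrees at its four grandchildren evolve separately afterwards. Overwriting replaces their independent, identically distributed contents $(T_1,T_2,T_3,T_4)$ by $(T_1,T_2,T_3,T_1)$. The first and last cells are more than $1$ apart, so at most one of them is visible. The visible law is thus unchanged. There are almost surely finitely many long cells in the roots meeting $[0,1]$, which proves the claim.

After these omissions, the long cells have no twins other than themselves. The maximal short cells form $\mathcal P_3$ and carry independent arrays. The law of $D$ therefore does not depend on $L'$. On $[0,1]^2$ we get

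$$C_3(s\,\cdot,s\,\cdot)\overset{d}{=}C_{3/s}\overset{d}{=}C_3+\ln(1/s).$$

This proves (1) with $A_s=s^{1+\lambda^2/2}e^{\lambda N_s}$, where $N_s$ is a centered Gaussian variable of variance $\ln(1/s)$, independent of $X$. The exponents are those of the theorem, and $d(q)=1-\lambda^2q^2/2$.

### B.4 Uniform Regularity

Fix a root. Cut each word $u$ of length $4n$ into $n$ blocks of four digits. The block following a prefix $v$ is *good* if $v$ is special, the block is $0001$ or $1101$, and $U_{v00},U_{v000}\in[1/3,2/3]$. Let $k(u)$ be the number of good blocks. Flipping good blocks preserves their positions. It divides the cells of generation $4n$ into orbits $\{J^S\}_{S\in\{0,1\}^k}$.

Suppose that $J\subset J_{v00}$ and $J'\subset J_{v11}$ differ by one such flip. The intervals between $J$ and $J_{v00}$ are twins of those between $J'$ and $J_{v11}$. The intervals containing $J_v$ contain both cells. Every other interval containing $J$ or $J'$ has an endpoint in $J_v$ and length at least $|J_v|/40$. Hence, given $\mathcal G$,

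$$\mathrm{Var}(\Gamma(J)-\Gamma(J'))\le80 .$$

This variance is the measure of a symmetric difference, so it is subadditive along a sequence of flips.

We use Slepian's lemma [19]: among two centered Gaussian vectors with the same variances, the one with larger increment variances has the stochastically larger maximum. Let $\sigma_S^2=\ln(L/|J^S|)$ and $\sigma^2=\max_S\sigma_S^2$. Compare

$$\Gamma(J^S)+B(\sigma^2-\sigma_S^2)+\sqrt{41k}\,g\qquad\text{and}\qquad\sigma g+\sum_{i=1}^kg_{i,S_i}.$$

Here $B$ is a Brownian motion, $g$ is standard Gaussian, the $g_{i,0},g_{i,1}$ are centered Gaussian of variance $41$, and all are independent of each other and of $\Gamma$.

Both vectors have variances $\sigma^2+41k$. At Hamming distance $r$, their increment variances are at most $(80+5\delta)r$ and exactly $82r$ respectively. Slepian's lemma, with Jensen's inequality to remove $B$, gives

$$\mathbf E\Big(\max_Se^{\sqrt2\,\Gamma(J^S)}\Bigm|\mathcal G\Big)\le e^{\sigma^2}(2\kappa_0)^k,\qquad\kappa_0=\frac{\mathbf E\big(e^{\sqrt2\max(g_{1,0},g_{1,1})}\big)}{2\,\mathbf E\big(e^{\sqrt2g_{1,0}}\big)}<1 .$$

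The constant $\kappa_0$ is absolute. We choose $\delta$ so that $\kappa=e^{10\delta}\kappa_0<1$. Lengths within an orbit differ by a factor of at most $e^{5\delta k}$. For $0<\eta<1$, it follows that

$$\mathbf E\Big(\max_S|J^S|^{2-\eta}e^{\sqrt2\,\Gamma(J^S)}\Bigm|\mathcal G\Big)\le L\,\kappa^k\sum_S|J^S|^{1-\eta}.$$

We sum over orbits and use the independence of entries along each word. Given the root,

$$\mathbf E\Big(\max_{|u|=4n}|J_u|^{2-\eta}e^{\sqrt2\,\Gamma(J_u)}\Big)\le C\,m(\eta)^n,\qquad m(\eta)=\mathbf E\sum_{|u|=4}\Big(\frac{|J_u|}{|J_\emptyset|}\Big)^{1-\eta}\kappa^{k(u)} .$$

Good blocks have positive probability, so $m(0)<1$. By continuity, we can fix $\eta>0$, independent of $\lambda$, with $m(\eta)<1$. Summing over $n$ shows that almost surely, with a random constant $C$,

$$e^{\sqrt2\,\Gamma(J)}\le C|J|^{\eta-2}$$

for all cells whose generation is a multiple of $4$.

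We also have $\mathbf E\sum_{|u|=n}|J_u|^2=(2/3)^n|J_\emptyset|^2$. This gives $\max_{|u|=n}|J_u|\le C\,0.9^n$ almost surely. Together with (19), it gives $\sum_J|J|^2Z_J^p<\infty$, and hence $Z_J\le C|J|^{-2/p}$. Inserting these bounds in (18), we obtain, for generations which are multiples of $4$,

$$M(J)\le C|J|^{h_*},\qquad h_*=1-\sqrt2\,\lambda+\frac{\eta\lambda}{\sqrt2}-\frac2p .$$

In particular $M$ has no atoms for small $\lambda$, so $X$ is continuous. Up to its endpoints, an interval $I$ inside a root is a union of at most $30$ cells of each generation $4n$. Therefore

$$M(I)\le C\sum_n\min(|I|,0.9^n)^{h_*}\le C|I|^{h_*}\ln(2L/|I|).$$

The roots are locally finite, so almost surely $h(t)\ge h_*$ for every $t$.

Since $2/p=O(\lambda^2)$, for small $\lambda$ we have

$$h_*>1-\sqrt2\,\lambda+\frac{\lambda^2}2=\zeta'(\sqrt2/\lambda).$$

Every $q<\sqrt2/\lambda$ close enough to $\sqrt2/\lambda$ then satisfies $d(q)>0$ and $\zeta'(q)<h_*$. $\square$

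## References

[1] R. Allez, R. Rhodes, and V. Vargas. Lognormal ⋆-scale invariant random measures. *Probab. Theory Related Fields*, 155, 2013.

[2] A. Arneodo, E. Bacry, S. Manneville, and J.-F. Muzy. Analysis of random cascades using space-scale correlation functions. *Phys. Rev. Lett.*, 80, 1998.

[3] E. Bacry and J.-F. Muzy. Log-infinitely divisible multifractal processes. *Comm. Math. Phys.*, 236, 2003.

[4] J. Barral and B. Mandelbrot. Multifractal products of cylindrical pulses. *Probab. Theory Related Fields*, 124, 2002.

[5] J. Bruna, S. Mallat, E. Bacry, and J.-F. Muzy. Scattering multifractal analysis. Manuscript, 2013. Revised as: Intermittent process analysis with scattering moments. *Ann. Statist.*, 43, 2015.

[6] L. Fejér. Über trigonometrische Polynome. *J. Reine Angew. Math.*, 146, 1916.

[7] H. Furstenberg. Ergodic fractal measures and dimension conservation. *Ergodic Theory Dynam. Systems*, 28, 2008.

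[8] D. Grahovac. Multifractal processes: definition, properties and new examples. arXiv:2003.09159, 2020.

[9] D. Grahovac and N. Leonenko. Bounds on the support of the multifractal spectrum of stochastic processes. arXiv:1406.2920, 2014.

[10] S. Jaffard. Multifractal formalism for functions, parts I and II. *SIAM J. Math. Anal.*, 28, 1997.

[11] J.-P. Kahane. Sur le chaos multiplicatif. *Ann. Sci. Math. Québec*, 9, 1985.

[12] J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.*, 22, 1976.

[13] A. N. Kolmogorov. A refinement of previous hypotheses concerning the local structure of turbulence in a viscous incompressible fluid at high Reynolds number. *J. Fluid Mech.*, 13, 1962.

[14] C. Ludeña and P. Soulier. Estimating the scaling function of multifractal measures and multifractal random walks using ratios. arXiv:1102.5176, 2011.

[15] S. Mallat. Group invariant scattering. *Comm. Pure Appl. Math.*, 65, 2012.

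[16] B. Mandelbrot, A. Fisher, and L. Calvet. A multifractal model of asset returns. *Cowles Foundation Discussion Paper* 1164, 1997.

[17] G. Parisi and U. Frisch. On the singularity structure of fully developed turbulence. In *Turbulence and Predictability in Geophysical Fluid Dynamics*, 1985.

[18] R. Rhodes, J. Sohier, and V. Vargas. Lévy multiplicative chaos and star scale invariant random measures. *Ann. Probab.*, 42, 2014.

[19] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.*, 41, 1962.

[20] U. Zähle. Self-similar random measures I. *Probab. Theory Related Fields*, 80, 1988.
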